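# Lower Bounds on the Number of Random Points in Multiphase Monte-Carlo Volume Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Multiphase Monte-Carlo method estimates the volume of a convex polytope $P$ with $B(0,1)\subseteq P\subseteq B(0,r)\subset\mathbb R^n$ from random points in the intersections of $P$ with concentric balls. Ge, Ma, Zhang and Zhang showed how to reuse these points. In this paper, we determine how many points can be saved. We assume that exact random points are the only access to $P$, that the number of facets is unrestricted, that the failure probability $\delta<1/2$ is fixed, and that the relative error $\epsilon\le1$ is at least inverse polynomial in $n$. For $r=n^{\Theta(1)}$, the optimal worst-case number of points is $(1+o(1))\,(z_{1-\delta/2}\,n\ln r/\ln(1+\epsilon))^2$, where $z_{1-\delta/2}$ is the standard normal quantile. With a smaller step size and a bias correction, the algorithm of Ge et al. comes within 4.1% of this optimum asymptotically. We then replace the balls by arbitrary convex sets or log-concave weights, each supplied with a starting point in $P$ of nearly maximal weight. Even for $r=2$, $\Omega(n/(\epsilon^2\ln^2n))$ points remain necessary. This matches simulated annealing up to logarithmic factors.

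*Keywords:* Volume, Convex Polytope, Multiphase Monte-Carlo, Lower Bound

## 1. Introduction

Volume estimation for convex polytopes is the expensive step in measuring the solution space of an SMT(LRA) formula. For this step, Ge, Ma, Zhang and Zhang [7] developed `PolyVest`, a version of the Multiphase Monte-Carlo method [4]. It rounds the polytope so that $B(0,1)\subseteq P\subseteq B(0,r)$ with $r=2n$, and places $l=\lceil n\log_2r\rceil$ concentric balls in between. It works from the outermost ball inwards, so that a point which falls into the next ball can be used again. Assuming exact uniform points, Ge et al. proved that this reutilization leaves the error unchanged. Their analysis prescribes $O(l^3/\epsilon^2)$ points in total.

It is natural to ask how much further one can go. The algorithm only counts points, and it uses convexity only to bound the ratio of consecutive volumes. A better estimator might choose the radii adaptively, learn the shape of $P$ from the coordinates of the points, or exploit the Brunn–Minkowski inequality. It might also give up balls altogether.

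In this paper, we study both possibilities for estimators that see $P$ only through exact random points. We allow any number of facets, fix the failure probability $\delta<1/2$, and take $n^{-O(1)}\le\epsilon\le1$.

For concentric balls and $r=n^{\Theta(1)}$, we prove that the optimal worst-case number of points is asymptotic to

$$N^*=\left(\frac{z_{1-\delta/2}\;n\ln r}{\ln(1+\epsilon)}\right)^2 .$$

The upper bound is a routine calculation (Theorem 1). It shows that the step size of [7] can be divided by $l$, after which the algorithm uses about $N^*/(2\ln^22)<1.041N^*$ points. Our contribution is the lower bound (Theorem 2). In the worst case, adaptivity, coordinates and convexity together do not improve even the leading constant.

Annealing with other weights saves a factor of about $n$ [15]. We prove that this is the limit, up to logarithmic factors (Theorem 3). The estimator may choose any log-concave weight for each point, provided that it supplies a starting point in $P$ whose weight is within a factor $e^n$ of the maximum.

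Section 2 defines the two models, and Section 3 discusses earlier work. Section 4 computes the cost of reutilization. Sections 5 and 6 prove the two lower bounds, and Section 7 concludes.

## 2. Preliminaries

We fix constants $C\ge1$ and $\delta\in(0,1/2)$, and assume $n^{-C}\le\epsilon\le1$. We write $\bar\epsilon=\ln(1+\epsilon)$ and $z=z_{1-\delta/2}$. Thus $2\Phi(-z)=\delta$, where $\Phi$ is the standard normal distribution function. Asymptotic notation refers to $n\to\infty$, and hidden constants may depend on the fixed parameters. We use $o_P(\cdot)$ for convergence in probability, $d_{TV}$ for total variation distance, and $u_+$ for $\max(u,0)$.

### 2.1. Queries and Estimators

**Definition 1.** A **ball query** is a radius $\rho>0$. Its answer is a fresh uniform point of $P\cap B(0,\rho)$.

**Definition 2.** A **weighted query** is a pair $(w,x_0)$. Here $w\ge0$ is an upper semicontinuous log-concave function on $\mathbb R^n$ with full-dimensional support, and $w\le e^nw(x_0)$ everywhere. If $x_0$ is not in the interior of $P$, the answer is $\bot$. Otherwise it is a fresh point with density proportional to $w\mathbf 1_P$.

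The point $x_0$ plays the role of the starting point of a random walk. Weighted queries include membership tests and Gaussian weights centered at the origin. They also include uniform points from $P\cap W$, for any convex body $W$ that contains a known interior point of $P$.

**Definition 3.** An **estimator with $N$ points** is a randomized algorithm that makes at most $N$ adaptive queries and has no other access to $P$. Its computation is unrestricted. It is **correct** if, for every polytope with $B(0,1)\subseteq P\subseteq B(0,r)$, its output $\hat V$ satisfies $|\ln(\hat V/vol(P))|\le\bar\epsilon$ with probability at least $1-\delta$.

### 2.2. From Polytopes to Convex Bodies

The next lemma allows us to use curved bodies as hard instances.

**Lemma 1.** *A correct estimator has the same guarantee on every convex body $K\subseteq B(0,r)$ whose interior contains $B(0,1)$.*

*Proof.* Take increasing polytopes $P_j\subseteq K$ whose interiors exhaust the interior of $K$. Eventually they contain $B(0,1)$. For each fixed query, the law of the answer on $P_j$ converges in total variation to its law on $K$. By dominated convergence and induction on the number of queries, the same holds for the output. Since $vol(P_j)\to vol(K)$ and the error interval is closed, the guarantee passes to the limit. □

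## 3. Related Works

### 3.1. Multiphase Methods

It has long been known that $O(l^2/\epsilon^2)$ points suffice for $l$ phases with bounded ratios [3]. Nested sampling [19] and the TPA method [12] remove the discretization of the radii. Their efficiency is analyzed through a Poisson count of the levels visited [11, 12]. Such an analysis does not cover estimators that inspect the points or know that the set is convex. Lovász and Vempala [15] reduced the number of points to $O^*(n)$ by annealing. Chalkis et al. [1] replace the balls by other convex bodies.

### 3.2. Lower Bounds

Kolmogorov [14] and Guo et al. [10] proved lower bounds for partition function estimation from Gibbs samples. There the estimator chooses one temperature parameter, and the hard instances are specially designed discrete systems. Rademacher and Vempala [17] and Vempala [20] proved nearly quadratic lower bounds for volume estimation from membership queries. Ge, Lee and Lu [8] proved a lower bound for normalizing constants from value and gradient queries. These last three bounds do not apply when exact samples are supplied.

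The closest work is by Eldan [5], who showed that polynomially many uniform points from the *whole* body do not determine its volume. In Section 5 we borrow two of his ideas: deleting a Poisson family of pieces, and matching the radial profiles of two random bodies. His theorem does not allow smaller balls, which make the problem polynomial. To obtain the exact constant, we spread the hidden change of volume evenly over almost all scales of a cone. Our Poisson intensity is the one familiar from Brown–Resnick processes [13].

Section 6 uses the sampler of Gopi, Lee and Liu [9], and builds a convex body from the spherical $p$-spin model [2].

## 4. The Cost of Reutilization

In this section and the next, $n^{1/C}\le r\le n^C$.

Fix $\alpha\in(1,2]$. Let $l=\lceil n\ln r/\ln\alpha\rceil$ and $K_i=P\cap B(0,\alpha^{i/n})$. `PolyVest` uses $\alpha=2$. By convexity, $p_i=vol(K_i)/vol(K_{i+1})\ge1/\alpha$.

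For $i=l-1,\dots,0$, the algorithm keeps its earlier points that lie in $K_{i+1}$. It adds new points until it has $s$ of them, and counts the number $c_i$ that lie in $K_i$. The counts are independent binomial variables with parameters $(s,p_i)$. This is [7, Theorems 3 and 4], whose proofs do not depend on the radii. We output

$$\hat V=vol(K_0)\prod_{i=0}^{l-1}\frac s{c_i}\,\exp\Big(-\frac1{2c_i}+\frac1{2s}\Big).$$

The exponential factor removes a bias that matters when $\epsilon$ is constant.

**Theorem 1.** *Fix $\eta>0$ and let $s=\lceil(1+\eta)(\alpha-1)z^2l/\bar\epsilon^2\rceil$. For large $n$, the algorithm is correct even when it is aborted after*

$$(1+\eta+o(1))\,\frac{(\alpha-1)^2}{\alpha\ln^2\alpha}\,N^*$$

*ball queries. The fraction is $1/(2\ln^22)$ for $\alpha=2$, and it tends to $1$ as $\alpha\to1$.*

*Proof.* Consider any sequence of polytopes. Let $d_i=c_i/(sp_i)-1$ and $v=l(\alpha-1)/s$. By Hoeffding's inequality, all $|d_i|\le s^{-1/3}$ with probability $1-o(1)$. On this event, the number of points generated is

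$$s+\sum_{i\ge1}(s-c_i)\le s+ls\,(1-1/\alpha+s^{-1/3}),$$

which is the stated bound.

We have $\mathbb Ed_i^2=(1/p_i-1)/s\le v/l$. On the same event, $1/c_i-1/s=\mathbb Ed_i^2+O(s^{-4/3})$. Also $\operatorname{Var}\sum d_i^2=O(l/s^2)=o(v^2)$. Expanding the logarithms gives

$$\ln(\hat V/vol(P))=-\sum d_i+\tfrac12\sum(d_i^2-\mathbb Ed_i^2)+o_P(v)=-\sum d_i+o_P(\sqrt v).$$

The variable $\sum d_i/\sqrt v$ has variance at most $1$. It is a sum of $ls$ independent centered terms, each bounded by $2/(s\sqrt v)=o(1)$. Hence its subsequential limits are centered normal with variance at most $1$. Since $\bar\epsilon\ge z\sqrt{(1+\eta)v}$, the failure probability is at most $2\Phi(-z\sqrt{1+\eta})+o(1)<\delta$. □

## 5. A Lower Bound for Concentric Balls

Suppose that, for a fixed $\lambda\in(0,1)$ and infinitely many $n$, there is a correct estimator with $N\le\lambda^4N^*$ ball queries. We shall derive a contradiction. We may assume that it always makes exactly $N$ queries. Note that $N$ is polynomial in $n$.

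Fix a number $d$ and an integer $J$ such that

$$2\lambda z<d<2z,\qquad 2J\,\Phi(-d/2)>(J+1)\,\delta. \tag{1}$$

Let $\Delta=2\bar\epsilon/\lambda$ and $\kappa=J\Delta=O(1)$. We construct random bodies $K_\theta$, for $0\le\theta\le\kappa$, whose volumes are nearly proportional to $e^{-\theta}$. Each query will carry Fisher information at most about $(n\ln r)^{-2}$ on $\theta$.

### 5.1. The Construction

Let

$$k=\ln^2n,\quad\sigma^2=n/k,\quad t_0=3k^2,\quad t_1=k^3,\quad T=r/2,\quad\Lambda=\ln(T/t_1).$$

Then $\Lambda=(1+o(1))\ln r$. We write points as $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, and put $\xi=ky/t$. We start from the truncated cone

$$D=\{x:1\le t\le T,\ |\xi|\le1\}.$$

For convenience, the common center of all balls is moved to $o=(t_0,0)$. For large $n$, $B(o,2)\subseteq D\subseteq B(o,r)$. On $D$, define

$$a=\frac{\sigma^2(|\xi|^2-1)}2,\qquad\bar a=\max(a,-1),\qquad\tau=\frac{(\ln(t/t_1))_+}{\Lambda}\in[0,1],$$

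$$h_\theta(x)=16\kappa e^{\bar a}+(\kappa+\theta\tau)e^{-\bar a}\le22\kappa .$$

Let $\Pi$ be a Poisson process of pairs $(u,b)\in\mathbb R^{n-1}\times\mathbb R$ with intensity $\nu=\mathcal N(0,\sigma^2I)(du)\,e^{b-\sigma^2/2}db$. We set

$$K_\theta=\{x\in D:\ \langle u,\xi\rangle+\ln h_\theta(x)\le b\ \text{ for all }(u,b)\in\Pi\}.$$

Since $\mathbb Ee^{|u|}<\infty$, almost surely only finitely many of these constraints meet $D$.

Let $H_x$ be the set of pairs whose constraint is violated by $x$. Integrating first in $b$ and then in $u$ gives

$$\Pr(x\in K_\theta)=e^{-\mu_\theta(x)},\qquad\mu_\theta(x):=\nu(H_x)=h_\theta(x)e^{a}\le22\kappa .$$

The function $h_\theta$ was chosen so that

$$\mu_\theta=16\kappa e^{2a}+\kappa+\theta\tau\qquad\text{whenever }a\ge-1. \tag{2}$$

In this region, the term containing $\theta$ does not depend on $\xi$.

**Lemma 2.** *The set $K_\theta$ is convex. It contains $B(o,2)$ with probability $1-o(1)$.*

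*Proof.* The projective map $x\mapsto(v,\xi)$, with $v=1/t$, and its inverse preserve convexity on $\{t>0\}$. So it suffices to show that $\ln h_\theta$ is convex in $(v,\xi)$.

Let $A(v)=\kappa+\theta\tau$. For $v<1/t_1$, we have $A'=-\theta/(\Lambda v)$ and $A''=\theta/(\Lambda v^2)$. Since $A\ge\theta/\Lambda$, it follows that $AA''\ge A'^2$. For $v\ge1/t_1$, $A$ is constant, and at $1/t_1$ its slope does not decrease. Hence $\ln A$ is convex.

A sum of log-convex functions is log-convex. Therefore $\ln(16\kappa e^{a'}+A(v)e^{-a'})$ is convex in $(v,a')$. It is nondecreasing in $a'\ge-1$, because $16e^{-2}\kappa\ge2\kappa\ge A$. Substituting the convex function $\bar a(\xi)$ for $a'$ proves the first claim.

On $B(o,2)$ we have $|\xi|\le1/k$. By Gaussian concentration, the expected number of constraints that cut this ball is at most

$$22\kappa\,e^{-\sigma^2/2}\,\mathbb Ee^{|u|/k}\le22\kappa\exp\Big(-\frac{\sigma^2}2+\frac{\sigma\sqrt n}k+\frac{\sigma^2}{2k^2}\Big).$$

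This is $o(1)$, since $\sigma\sqrt n/k=\sigma^2/\sqrt k$. □

### 5.2. Removing the Dependence between Points

All answers come from the same random body, so they are dependent. We show that this dependence is negligible. Let $S_\rho=D\cap B(o,\rho)$ and $\omega=e^{-\sigma^2/5}$.

**Lemma 3.** *For large $n$, every $\rho>0$ and every $x'\in D$,*

$$\int_{S_\rho}\nu(H_x\cap H_{x'})\,dx\le\omega\,vol(S_\rho).$$

*Proof.* We integrate in $b$, and bound the minimum of two numbers by their geometric mean. This gives

$$\nu(H_x\cap H_{x'})\le22\kappa\,e^{-\sigma^2/2}\,\mathbb Ee^{\langle u,\xi+\xi'\rangle/2}\le22\kappa\,e^{-\sigma^2/4+\sigma^2\langle\xi,\xi'\rangle/4}.$$

The set $S_\rho$ is invariant under rotations of $y$. So the average of $e^{\sigma^2\langle\xi,\xi'\rangle/4}$ over $S_\rho$ is at most $e^{\sigma^4/(32(n-1))}=e^{o(\sigma^2)}$. □

A *transcript* is the sequence of answers received by the estimator. If $K_\theta\cap S_\rho$ has volume zero, we let the answer be $\bot$.

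**Lemma 4.** *Answer each query $\rho$ by a fresh point with density proportional to $e^{-\mu_\theta}$ on $S_\rho$. The resulting transcript is within total variation distance $o(1)$ of the transcript on the random body $K_\theta$.*

*Proof.* Fix the internal randomness of the estimator and a transcript $x_1,\dots,x_N$. They determine the queries $\rho_i$. Let

$$Z_i=vol(K_\theta\cap S_{\rho_i}),\qquad\bar Z_i=\int_{S_{\rho_i}}e^{-\mu_\theta}\ge e^{-22\kappa}vol(S_{\rho_i}).$$

Let $E$ be the event that $K_\theta$ contains all the $x_j$. On $E$, the constraints almost surely hold strictly at each $x_j$, so all $Z_i>0$. The true density of the transcript is

$$\Pr(E)\,\mathbb E\Big[\prod_iZ_i^{-1}\,\Big|\,E\Big]\ \ge\ \prod_i\frac{e^{-\mu_\theta(x_i)}}{\mathbb E[Z_i\mid E]}.$$

Here we used the subadditivity of $\nu$, and Jensen's inequality for the convex function $\prod_iZ_i^{-1}$. Moreover,

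$$\Pr(x\in K_\theta\mid E)=e^{-\nu(H_x\setminus\bigcup_jH_{x_j})}\le e^{-\mu_\theta(x)}+\sum_j\nu(H_x\cap H_{x_j}).$$

Lemma 3 now gives $\mathbb E[Z_i\mid E]\le(1+Ne^{22\kappa}\omega)\bar Z_i$. So the true density is everywhere at least $1-N^2e^{22\kappa}\omega=1-o(1)$ times $\prod_ie^{-\mu_\theta(x_i)}/\bar Z_i$. □

### 5.3. The Information in One Point

We next discard a small part of each $S_\rho$, so that (2) applies wherever $\theta$ matters.

**Lemma 5.** *There are sets $G_\rho\subseteq S_\rho$, independent of $\theta$, with the following properties uniformly in $\rho$ and $\theta$. Let $Q_{\theta,\rho}$ have density proportional to $e^{-\mu_\theta}$ on $G_\rho$.*

1. *$vol(S_\rho\setminus G_\rho)\le5e^{-k/2}vol(S_\rho)$.*
2. *On $G_\rho$, we have $\mu_\theta=\mu_0+\theta\tau$, and $\tau$ varies by at most $2k/(n\Lambda)$.*
3. *The variance of $\tau$ under $Q_{\theta,\rho}$ is at most $(1+o(1))/(n\Lambda)^2$.*
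4. *On $G_r$, we have $\tau\ge1-k/(n\Lambda)$.*

*Proof.* If $\rho\le t_1-t_0$, then $\tau=0$ on $S_\rho$, and we take $G_\rho=S_\rho$.

Otherwise, consider the inequality

$$(t-t_0)^2+t^2|\xi|^2/k^2\le\rho^2$$

that defines the ball. For large $n$, it holds at $t=1$ and at $t=t_1/2$. Hence $S_\rho=\{1\le t\le t_+(\xi),\ |\xi|\le1\}$. Here $t_+$ is the minimum of $T$ and the larger root, and $t_+\ge t_1/2\ge2t_0$. Implicit differentiation at that root gives

$$0\le-\frac{d\ln t}{d|\xi|^2}=\frac{t/k^2}{2(t-t_0)+2t|\xi|^2/k^2}\le\frac1{k^2}.$$

So $\ln t_+$ is a nonincreasing, $k^{-2}$-Lipschitz function of $|\xi|^2$. We define

$$G_\rho=\{x\in S_\rho:\ a\ge-1,\ t\ge e^{-k/n}t_+(\xi)\}.$$

Lebesgue measure is proportional to $t^{n-1}dt\,d\xi$. For a uniform point of $S_\rho$, the variable $R=-\ln|\xi|$ therefore has density proportional to $e^{-(n-1)R}(t_+^n-1)$. Let $t_*$ be the value of $t_+$ at $R=0$. Since $1-|\xi|^2\le2R$, we have $t_*\le t_+\le t_*e^{2R/k^2}$. Thus the unnormalized density has integral at least $t_*^n/(2n)$, and it is at most $t_*^ne^{-nR/2}$.

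The event $a<-1$ implies $R>k/n$, so it has probability at most $4e^{-k/2}$. Given $\xi$, the event $t<e^{-k/n}t_+$ has probability at most $e^{-k}$. This proves (1) of the lemma.

On $G_\rho$ we have $1-2k/n\le|\xi|^2\le1$. So $\ln t_+$ varies by at most $2/(kn)$, and $\ln t$ varies by at most $2k/n$. As $\tau$ is a $\Lambda^{-1}$-Lipschitz function of $\ln t$, the second property follows from Equation (2).

On $G_\rho$, $\mu_0$ depends only on $\xi$. Under $Q_{0,\rho}$, the variable $\ln(t_+/t)$ is therefore exponential with rate $n$, conditioned to be at most $k/n$. Its standard deviation is $(1+o(1))/n$. Since $\ln t_+$ varies by $o(1/n)$, the standard deviation of $\ln t$ is also at most $(1+o(1))/n$. This proves the third property for $\theta=0$. It extends to all $\theta$, because $dQ_{\theta,\rho}/dQ_{0,\rho}=1+o(1)$ uniformly.

Finally, $t_+=T$ when $\rho=r$, which gives the fourth property. □

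Let $\mathbb Q_\theta$ be the joint law of the internal randomness and the transcript when each query $\rho$ is answered from $Q_{\theta,\rho}$. Since $Ne^{-k/2}=o(1)$, Lemmas 4 and 5 show that $\mathbb Q_\theta$ is within $o(1)$ of the corresponding law on $K_\theta$.

**Lemma 6.** *There is a number $V_0$, independent of $\theta$, such that $\ln vol(K_\theta)=\ln V_0-\theta+o_P(\bar\epsilon)$.*

*Proof.* Let $V_0=\int_{G_r}e^{-\mu_0}$. By Lemma 5,

$$\mathbb E\,vol(K_\theta)=V_0e^{-\theta}\big(1+O(\theta k/n)+O(e^{-k/2})\big)=V_0e^{-\theta+o(\bar\epsilon)}.$$

The covariance of the events $x\in K_\theta$ and $x'\in K_\theta$ is at most $\nu(H_x\cap H_{x'})$. By Lemma 3, the relative variance of the volume is at most $e^{44\kappa}\omega=o(\bar\epsilon^2)$. Chebyshev's inequality finishes the proof. □

### 5.4. Counting the Points

**Lemma 7.** *For $0\le\theta\le\kappa-\Delta$, we have $1-d_{TV}(\mathbb Q_\theta,\mathbb Q_{\theta+\Delta})\ge2\Phi(-d/2)-o(1)$.*

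*Proof.* We work under $\mathbb Q_\theta$. Let $X_i$ be the log-likelihood ratio of the $i$-th answer. Given the past, $X_i$ equals $-\Delta\tau$ plus a constant, and $e^{X_i}$ has mean $1$. By Lemma 5, $|X_i|=o(1)$ uniformly. If $v_i$ is its conditional variance, its conditional mean is thus $-(1/2+o(1))v_i$. For large $n$,

$$\sum_iv_i\le(1+o(1))\frac{N\Delta^2}{(n\Lambda)^2}\le(1+o(1))\,4\lambda^2z^2<d^2 .$$

Let $v=d^2-\sum v_i$. Given the transcript, let $Y$ be a sum of $n$ independent $\mathcal N(-v/(2n),v/n)$ variables. The centered $X_i$, followed by these centered variables, form a martingale difference array. Its conditional variances sum to exactly $d^2$, and it satisfies Lindeberg's condition. By the martingale central limit theorem [6], $\sum X_i+Y$ converges in law to $\mathcal N(-d^2/2,d^2)$.

The conditional mean of $e^Y$ is $1$. Hence Jensen's inequality gives

$$1-d_{TV}=\mathbb E\min\big(1,e^{\sum X_i}\big)\ge\mathbb E\min\big(1,e^{\sum X_i+Y}\big)\longrightarrow2\Phi(-d/2).\qquad\square$$

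**Theorem 2.** *Let $n^{1/C}\le r\le n^C$ and $n^{-C}\le\epsilon\le1$. The least number of ball queries of a correct estimator is $(1+o(1))N^*$.*

*Proof.* The upper bound follows from Theorem 1, with $\eta$ small and $\alpha$ close to $1$.

For the lower bound, take the estimator assumed at the start of this section. Let $\hat\theta=\ln(V_0/\hat V)$ and $\theta_j=j\Delta$ for $0\le j\le J$. Define

$$e_j^+=\mathbb Q_{\theta_j}(\hat\theta\ge\theta_j+\Delta/2),\qquad e_j^-=\mathbb Q_{\theta_j}(\hat\theta<\theta_j-\Delta/2).$$

Since $\Delta/2=\bar\epsilon/\lambda$, Lemmas 1, 2 and 6 give $e_j^++e_j^-\le\delta+o(1)$.

On the other hand, $e_j^+$ and $e_{j+1}^-$ are the two errors of one test between $\theta_j$ and $\theta_{j+1}$. By Lemma 7, their sum is at least $2\Phi(-d/2)-o(1)$. Summing over $0\le j<J$ gives

$$2J\,\Phi(-d/2)\le(J+1)\,\delta+o(1),$$

which contradicts Equation (1). □

## 6. Beyond Concentric Balls

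A weighted query may concentrate on a tiny or very thin region, so the argument of Lemma 4 no longer applies. We use a different approach. On a smooth, strongly convex body, we simulate any weighted query with $O(n\ln^2n)$ values of a defining function. We then construct bodies for which $\Omega(n^2/\epsilon^2)$ such values are needed.

### 6.1. Simulating a Weighted Query

We use the following form of a theorem of Gopi, Lee and Liu.

**Proposition 1** ([9, Theorem 2.3]). *Let $\Omega\subset\mathbb R^m$ be a convex body of diameter at most $L$. Let $\psi$ be a known $\mu$-strongly convex function on $\Omega$, and let $f$ be convex and $G$-Lipschitz on $\Omega$. For $\eta\in(0,1/2)$, one can sample within total variation distance $\eta$ of the density proportional to $e^{-\psi-f}$, using an expected*

$$O\Big(\frac{G^2}\mu\ln^2\frac{G^2(m/\mu+L^2)}\eta\Big)$$

*evaluations of $f$. All other operations involve only $\psi$ and $\Omega$.*

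Call $V:\mathbb R^n\to\mathbb R$ *regular* if $V-|x|^2/2$ is convex, $\nabla V$ is $3$-Lipschitz, and $\min V<0$.

**Lemma 8.** *Fix $C'>0$. Let $V$ be regular and $K=\{V\le0\}$. Any weighted query to $K$ can be answered within total variation distance $O(n^{-C'})$, using at most one evaluation of $\nabla V$ and an expected $O(n\ln^2n)$ evaluations of $V$.*

*Proof.* If $V(x_0)\ge0$, we return $\bot$. Otherwise we translate so that $x_0=0$, and compute $\ell(x)=V(0)+\langle\nabla V(0),x\rangle$. Then

$$\ell+\tfrac12|x|^2\le V\le\ell+\tfrac32|x|^2 .$$

**Step 1: localization.** Consider the known compact convex set

$$S=\{x:\ w(x)\ge e^{-4n}w(0),\ \ell(x)+|x|^2/2\le0\},$$

which contains $0$. For $x\in K\setminus S$, log-concavity gives $w(x)\le e^{-2n}\sqrt{w(0)w(x)}\le e^{-2n}w(x/2)$. Hence

$$\int_{K\setminus S}w\le e^{-2n}2^n\int_Kw\le e^{-n}\int_Kw,$$

and it suffices to sample from $w\mathbf 1_{K\cap S}$.

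Let $\varrho=\max_S|x|>0$. Replacing $V(x)$ by $V(\varrho x)/\varrho^2$, and $w(x)$ by $w(\varrho x)$, preserves all assumptions. So we may assume $\varrho=1$. Then $V\le1$ on $S$. If $x\in S$ and $|x|=1$, the point $x^*=x/6\in S$ satisfies

$$V(x^*)\le-\tfrac1{12}+\tfrac1{24}=-\tfrac1{24}.$$

**Step 2: the growth of the sublevel sets.** Let $m(u)=\int_{S\cap\{V\le u\}}w$. This function is nondecreasing, and it is log-concave by Prékopa's theorem [16]. Contracting $K\cap S$ by one half towards $x^*$ maps it into $S\cap\{V\le-1/48\}$. Since $w$ varies by a factor of at most $e^{5n}$ on $S$, we get $m(-1/48)\ge e^{-6n}m(0)$. A supergradient $\gamma^*$ of $\ln m$ at $0$ therefore satisfies

$$m(u)\le m(0)e^{\gamma^*u}\ \text{ for all }u,\qquad0\le\gamma^*\le288n. \tag{3}$$

We do not know $\gamma^*$. We shall describe several rejection trials. In each of them an accepted point has density proportional to $w\mathbf 1_{K\cap S}$, and at least one of them accepts with constant probability.

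The *direct trial* draws $x$ from $w\mathbf 1_S$ and accepts if $V(x)\le0$. If $\gamma^*\le2$, it accepts with probability $m(0)/m(1)\ge e^{-2}$.

**Step 3: lifting.** The gradient of $V$ may be very large. To apply Proposition 1, we separate the unknown part of $V$ from the known part. On the unit ball, write $V=q+g^2$, where

$$q=\ell+\tfrac14|x|^2-16,\qquad g=\sqrt{16+V-\ell-\tfrac14|x|^2}.$$

Then $4\le g\le5$ and $|\nabla g|\le(7/2)/8<1/2$. The function $g^2$ is $\frac12$-strongly convex, so

$$g(y)^2\ge g(x)^2+2g(x)\langle\nabla g(x),y-x\rangle+\tfrac14|y-x|^2\ge\big(g(x)+\langle\nabla g(x),y-x\rangle\big)^2 .$$

Hence $g$ is convex.

For $\gamma\ge1$, let $\phi(u)=\gamma u+7\gamma u_+$. On $S\times[0,5]$, define

$$U(x,t)=\phi\big(q(x)+t^2\big)+81\gamma\,(g(x)-t)_+ .$$

The *$\gamma$-trial* draws $(x,t)$ with density proportional to $we^{-U}$. It rejects unless $V(x)\le0$ and $g(x)-1/\gamma\le t\le g(x)$. In that region $U\le81$, and the trial accepts with probability $e^{U-81}$. An accepted $x$ has density proportional to $w\mathbf 1_{K\cap S}$. The overall acceptance probability is

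$$\frac{e^{-81}m(0)/\gamma}{\iint we^{-U}}. \tag{4}$$

The slopes of $\phi$ lie in $[\gamma,8\gamma]$, and $|t-g|\le|t^2-g^2|\le10|t-g|$. Considering $t\le g$ and $t\ge g$ separately, we obtain $U\ge\phi(V)+\gamma|t-g|$.

Suppose that $\gamma^*/4\le\gamma\le\gamma^*/2$. By Equation (3),

$$\int_Swe^{-\phi(V)}=\int_{\mathbb R}\phi'(u)e^{-\phi(u)}m(u)\,du\le m(0)\Big(\frac\gamma{\gamma^*-\gamma}+\frac{8\gamma}{8\gamma-\gamma^*}\Big)\le3m(0).$$

Thus $\iint we^{-U}\le6m(0)/\gamma$, and the probability (4) is at least $e^{-81}/6$.

**Step 4: the cost.** The function $\psi=-\ln w+\phi(q+t^2)$ is known and $\gamma/2$-strongly convex. The function $f=81\gamma(g-t)_+$ is convex and $162\gamma$-Lipschitz, and one value of $V$ gives one value of $f$. For $\gamma\le144n$, Proposition 1 implements the $\gamma$-trial with error $n^{-C'-1}$ and $O(\gamma\ln^2n)$ expected evaluations.

A round consists of the direct trial and the $\gamma$-trials for all powers of two in $[1,144n]$. Its expected cost is $O(n\ln^2n)$. If $\gamma^*>2$, one of these powers lies in $[\gamma^*/4,\gamma^*/2]$. So every round accepts some point with probability $\Omega(1)$. We repeat rounds and return the first accepted point. The expected number of rounds is $O(1)$, and the total error is $O(n^{-C'})$. □

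### 6.2. The Hard Instance

Fix an even integer $p\ge4C+4$. Let $F$ be an array of $n^p$ independent $\mathcal N(0,\beta^2)$ variables. Define

$$H(x)=\frac1{\sqrt n}\sum F_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},\qquad V(x)=|x|^2e^{2H(x)/|x|^p}-2,$$

with $V(0)=-2$. Let $K=\{V\le0\}$.

**Lemma 9.** *There is $\beta_*=\beta_*(p)>0$ such that the following holds for $0<\beta\le\beta_*$. With probability $1-o(1)$, $V$ is regular and $B(0,1)\subset\operatorname{int}K\subset B(0,2)$. Moreover,*

$$\ln vol(K)=\ln vol(B(0,\sqrt2))+n\beta^2/2+o_P(\bar\epsilon).$$

*Proof.* Take a $1/(2p)$-net of the unit sphere with at most $(5p)^n$ points. The supremum of $|\langle F,u_1\otimes\dots\otimes u_p\rangle|$ over unit vectors is at most twice its maximum over the net. By a union bound, it is $O_p(\beta\sqrt n)$ with probability $1-o(1)$.

On this event, $H$ and its first two derivatives have norm $O_p(\beta)$ on the unit sphere. Hence $\nabla^2V=2I+O_p(\beta)$ there, in operator norm. Since $V+2$ is homogeneous of degree two, this holds at every $x\ne0$, and $V$ is continuously differentiable at $0$. The radial function of $K$ is $\sqrt2e^{-H(u)}$. The first assertion follows for a small enough $\beta_*\le1/4$.

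In polar coordinates, $vol(K)=vol(B(0,\sqrt2))\,Z$, where $Z$ is the average of $e^{-nH(u)}$ over the unit sphere. The covariance of $nH(u)$ and $nH(u')$ is $n\beta^2\langle u,u'\rangle^p$. So $\mathbb EZ=e^{n\beta^2/2}$.

Let $R$ be the inner product of two independent uniform unit vectors. The even moments of $\sqrt nR$ are at most those of a standard normal variable. Using $e^u-1\le ue^u$ and $R^p\le R^2$, we get

$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}=\mathbb Ee^{n\beta^2R^p}-1\le n\beta^2\big(\mathbb ER^{2p}\big)^{1/2}\big(\mathbb Ee^{2n\beta^2R^2}\big)^{1/2}=O_p(n^{1-p/2}).$$

This is $o(\bar\epsilon^2)$, and Chebyshev's inequality gives the second assertion. □

**Theorem 3.** *Let $r\ge2$ and $n^{-C}\le\epsilon\le1$. Every correct estimator with weighted queries needs $\Omega\big(n/(\epsilon^2\ln^2n)\big)$ queries. The hidden constant depends only on $C$ and $\delta$.*

*Proof.* Consider a correct estimator with $N\le n/\epsilon^2$ queries. Let $\beta_0=\beta_*/2$ and $\beta_1^2=\beta_0^2+6\bar\epsilon/n$. The two values of $\ln vol(K)$ in Lemma 9 differ by $3\bar\epsilon$. By Lemma 1, comparing $\ln\hat V$ with their midpoint identifies $\beta\in\{\beta_0,\beta_1\}$ with probability at least $1-\delta-o(1)$.

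We answer the queries by Lemma 8 with $C'=2C+2$. This changes the success probability by $o(1)$. A value of $V$ is determined by one linear functional of $F$, and a gradient by $n+1$ linear functionals. We stop the simulation after $M=\lceil ANn\ln^2n\rceil$ functionals. If the constant $A$ is large, Markov's inequality shows that the test still succeeds with probability $1/2+\Omega(1)$ under each hypothesis. Its behavior on irregular $V$ is immaterial.

It remains to bound the information in $M$ adaptively chosen linear functionals. Orthonormalize each of them against its predecessors, and omit those already determined. By rotational invariance, each new value is $\mathcal N(0,\beta^2)$ given the past. The Kullback–Leibler divergence between the two hypotheses is therefore at most

$$M\cdot KL\big(\mathcal N(0,\beta_0^2)\,\|\,\mathcal N(0,\beta_1^2)\big)=O(M\epsilon^2/n^2).$$

By Pinsker's inequality, it must be $\Omega(1)$. Hence $Nn\ln^2n=\Omega(n^2/\epsilon^2)$. □

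### 6.3. Comparison with Annealing

For $r\le n^C$, Theorem 3 is tight up to a factor $O(\ln^4n)$. We recall the annealing argument of [15, 18] with Gaussian weights, for which $x_0=0$ is a valid starting point.

Let $Z(a)=\int_Pe^{-a|x|^2}dx$. By Prékopa's theorem, $a^nZ(a)=\int_{aP}e^{-|y|^2/a}dy$ is log-concave in $a$. Put $\zeta=n^{-1/2}$. For a point $x$ drawn with weight $e^{-a|x|^2}$, the variable $e^{\zeta a|x|^2}$ has mean $Z((1-\zeta)a)/Z(a)$. Its relative second moment is at most

$$\big((1-\zeta)^2/(1-2\zeta)\big)^n=O(1).$$

Up to relative error $o(\epsilon)$, the value $Z(n^2)$ is a full Gaussian integral, and $Z(a)$ equals $vol(P)$ for $a\le\epsilon/(nr^2)$. There are $O(\sqrt n\ln n)$ phases between these two values. By Chebyshev's inequality, $O(\sqrt n\ln n/\epsilon^2)$ points per phase suffice. The total is $O(n\ln^2n/\epsilon^2)$.

## 7. Concluding Remarks

We have determined how far the number of random points in `PolyVest` can be reduced when the points are exact and are the only source of information. Its step size can be divided by the number of phases. After that, no estimator based on concentric balls can save more than about 4% in the worst case. Other convex sets or log-concave weights, supplied with starting points, can save a further factor of $n$ up to logarithms, and no more.

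These bounds count random points, and do not bound the running time of algorithms that read the inequalities of $P$. Our hard polytopes also have very many facets. We have not determined the leading constant for polytopes with polynomially many facets, which are the ones that arise from SMT(LRA) formulas of polynomial size.
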